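# A Short Proof of the GR-LOL Rate for High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two step block thresholding estimator GR-LOL of Mougeot, Picard and Tribouley is revisited, and a short self-contained proof of its convergence rate is given. One coherence inequality bounds the error in every group, for every value of the noise. One chi-square moment then turns this bound into an oracle inequality, from which the rate follows. No restricted isometry property, projector estimate or union bound over sets of groups is needed. The constant is explicit, and the restriction on the number of groups is removed whenever the normalization $v_n$ is at least 1. For $v_n<1$, the printed restriction omits the noise variance. We restore it and show that the omission makes the statement false for large variances.

## 1. Introduction

We observe

$$Y=X\beta+W, \tag{1}$$

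where $X$ is a deterministic $n\times k$ matrix, $W$ is a noise vector, and $k$ may far exceed $n$. The columns of $X$ are divided into groups, and the unknown $\beta$ is concentrated on a few of them.

A common estimator in this setting is the group Lasso (Yuan and Lin, 2006; see Lounici et al., 2011, for its theory). A cheaper one ranks the groups by their correlation with $Y$ and keeps the best. Ben-Haim and Eldar (2011) analyze this selection, followed by least squares, for exactly sparse vectors whose nonzero blocks are large enough. They rely on the block coherence of Eldar et al. (2010). Bajwa and Mixon (2012) study the same ranking for model selection.

Mougeot, Picard and Tribouley (2013), cited below as MPT, introduce GR-LOL, a grouped version of their LOL procedure (Mougeot et al., 2012). Their Theorem 1 bounds its quadratic risk under approximate sparsity, with no lower bound on the nonzero blocks. Their proof, the only one we know, uses three lemmas and three propositions and splits the loss into eight terms.

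This note has two aims.

- **A short proof.** We bound the largest error over the groups before summing. The normal equations handle the selected groups, and a pigeonhole argument handles the others. The noise enters through a single random variable, so the randomness of the selection causes no difficulty.

- **A sharper statement.** The proof yields an oracle inequality. It shows that the first threshold alone secures the rate, and it identifies the role of the condition on the number of groups.

Section 2 fixes the assumptions and Section 3 recalls the estimator. Section 4 states the results and compares them with earlier work. They are proved in Section 5, using two elementary lemmas established in the Appendix.

## 2. Assumptions on the model

The setting is that of MPT. We use the conventions $\max\emptyset=0$ and $1/0=\infty$.

### 2.1. Grouping

Let $\mathcal G_1,\dots,\mathcal G_p$ partition $\{1,\dots,k\}$, and put

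$$t_j=\#\mathcal G_j,\qquad t^*=\max_j t_j,\qquad L=t^*\vee\log p\ \ge 1 .$$

The element of rank $t$ in $\mathcal G_j$ is written $\ell=(j,t)$. For $u\in\mathbb R^k$, set

$$|u|_j=\Big(\sum_{\ell\in\mathcal G_j}u_\ell^2\Big)^{1/2},\qquad \|u\|_{\mathcal G_j,1}=\sum_{\ell\in\mathcal G_j}|u_\ell| .$$

### 2.2. Assumptions

Given constants $n_\ell>0$, define $\tilde X_{i\ell}=X_{i\ell}/\sqrt{n_\ell}$ and $\alpha_\ell=\sqrt{n_\ell}\,\beta_\ell$, so that $Y=\tilde X\alpha+W$. Let $\Gamma=\tilde X^t\tilde X$, and

$$\gamma_{BT}=\max_{j,\,j',\;t\ne t'}|\Gamma_{(j,t)(j',t')}|,\qquad \gamma_{BG}=\max_{j\ne j',\;t}|\Gamma_{(j,t)(j',t)}|,$$

$$\tau^*=t^*\gamma_{BT}+\gamma_{BG},\qquad r^*=t^*\gamma_{BT}^2+\gamma_{BG}^2\le(\tau^*)^2 .$$

Fix $\nu\in(0,1)$, $q\in(0,1]$, $M>0$, $\sigma>0$, $0<a<b$ and a positive sequence $v_n$. The assumptions are:

- **(A1)** $a v_n\le n_\ell\le b v_n$ for all $\ell$.
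- **(A2)** $\Gamma_{\ell\ell}=1$ for all $\ell$.
- **(A2′)** $\tau^*\le\nu$.
- **(A3)** $\sum_{j=1}^p\|\alpha\|_{\mathcal G_j,1}^q\le M^q v_n^{q/2}$.
- **(A4)** The coordinates of $W$ are independent $\mathcal N(0,\sigma^2)$ variables.

## 3. The GR-LOL procedure

The estimator depends on two thresholds $\lambda_n(1)$ and $\lambda_n(2)$. Put $N^*=\nu/\tau^*$.

**Selection of the leaders.** Let $R=\tilde X^tY$ and $\rho_j=|R|_j$. The candidates are the indices $j$ with $\rho_j\ge\lambda_n(1)$. If there are at most $N^*$ candidates, all are kept. Otherwise, the $\lfloor N^*\rfloor$ candidates with the largest $\rho_j$ are kept, with ties broken by index. The kept indices are the *leaders*. They form a set $\mathcal B$, and $\mathcal G_{\mathcal B}=\bigcup_{j\in\mathcal B}\mathcal G_j$.

**Least squares.** Let $\hat\beta$ minimize $\|Y-Xu\|_2$ over the vectors $u$ supported in $\mathcal G_{\mathcal B}$.

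**Second thresholding.** For $\ell\in\mathcal G_j$, put

$$\hat\beta^*_\ell=\hat\beta_\ell\;\mathbb I\big\{|\hat\beta|_j\ge\lambda_n(2)/\sqrt{n_\ell}\big\}.$$

## 4. Results

### 4.1. Rates of convergence

The constants of MPT are

$$\lambda^*=\sigma\Big(\big(M^2v_nr^*\big)\vee\big((1+\nu)L\big)\Big)^{1/2},\qquad \kappa=\frac1{1-\nu}\vee\frac4{(1-\nu)^2}\vee\frac{2(2\nu^2-\nu+3)}{(1-\nu)^3},$$

$$c_a=M^{-q}\Big(\frac94c_1^2\vee3\kappa\Big),\qquad c_b=\frac{c_1^2}{64(1+\nu)}\wedge\frac{c_2^2}{192\kappa}.$$

**Theorem 1.** *Assume (A1), (A2), (A2′), (A3) and (A4). Let $c_1>c_2\ge5\sqrt\kappa$, and take*

$$\lambda_n(1)=c_1\lambda^*\vee\big(2Mv_n^{1/2}\tau^*/\nu\big),\qquad\lambda_n(2)=c_2\lambda^* .$$

*Suppose that $v_n\ge1$, or that*

$$p\le c_a^{-1}v_n^{q/2}(\lambda^*)^{-q}\exp\Big(\frac{c_b(\lambda^*)^2}{1\vee\sigma^2}\Big). \tag{2}$$

*Then*

$$E\|\hat\beta^*-\beta\|_2^2\le C\Big[\frac{t^*\vee\log p}{v_n}\vee(\tau^*)^2\Big]^{1-q/2}, \tag{3}$$

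*where*

$$C=\frac{128\,D^2}{a(1-\nu)^2},\qquad D=\big(c_1\sigma(M\vee\sqrt2)\big)\vee\frac{2M}\nu .$$

We deduce it from an oracle inequality, whose main term is a block version of the ideal risk of Donoho and Johnstone (1994).

**Theorem 2.** *Assume (A1), (A2), (A2′) and (A4), and let $S\ge\sum_j|\alpha|_j$. Write $\lambda=\lambda_n(1)$, and suppose that*

$$\lambda\ge 2S\tau^*/\nu,\qquad\lambda\ge12\sigma\sqrt{(1+\nu)L},\qquad0\le\lambda_n(2)\le\lambda. \tag{4}$$

*Then*

$$E\|\hat\beta^*-\beta\|_2^2\le\frac{64}{av_n(1-\nu)^2}\Big[\sum_{j=1}^p\big(|\alpha|_j\wedge\lambda\big)^2+24\sigma^2e^{-\lambda^2/(960\sigma^2)}\Big]. \tag{5}$$

### 4.2. Comments

**Relation to the printed theorem.** MPT assume (2) with the exponent $c_b(\lambda^*)^2(1\wedge(r^*)^{-1})$. This equals $c_b(\lambda^*)^2$, because $r^*<1$. There are three cases.

- If $v_n\ge1$, Theorem 1 gives their conclusion for every $\sigma$, with no condition on $p$. This covers every situation in which the bracket in (3) is at most 1.
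- If $\sigma\le1$, condition (2) is exactly theirs.
- If $v_n<1$ and $\sigma>1$, condition (2) has an additional divisor $\sigma^2$. The tail bounds in Section 7.3 of MPT are written for unit variance. Section 6.3 below shows that, without the divisor, the statement is false for large $\sigma$.

MPT do not list the model constants $\sigma$ and $a$ among the arguments of $C$, although both enter their proof, through $\lambda^*$ and (A1).

**Superfluous hypotheses.** We do not use the requirement $c_1\ge4+\nu^{-1/q}$ of MPT, nor the upper bound in (A1). In (A3), the $\ell_1$ norm within groups may be replaced by the smaller Euclidean norm. Theorem 2 also allows $\lambda_n(2)=0$. As MPT remark for their result, the noise may be sub-Gaussian (see Section 6.2).

### 4.3. Two examples: no-group and multi-task cases

For groups of size one, $p=k$ and $v_n=n$. For $T$ regressions, each with $n_0$ observations and $p$ predictors, grouped by predictor, $t^*=T$ and $v_n=n_0$. In both cases $\gamma_{BT}=0$ and $v_n\ge1$. Theorem 1 therefore gives, with no restriction on the dimension, the respective rates

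$$\Big(\gamma_{BG}^2\vee\frac{1\vee\log k}n\Big)^{1-q/2}\qquad\text{and}\qquad\Big(\gamma_{BG}^2\vee\frac{T\vee\log p}{n_0}\Big)^{1-q/2}.$$

### 4.4. Comparisons

Two ideas are retained from MPT. The comparison (6) of $\rho_j$ with $|\alpha|_j$ is a variant of their Lemma 3 and Proposition 1. The pigeonhole step in Section 5.3.1 comes from their treatment of the term $OBB$.

The bound on the leaders is the classical diagonal dominance argument (Varah, 1975). Lounici (2008, proof of Theorem 1) uses coherence in a similar way to obtain sup-norm bounds for the Lasso, and Lounici et al. (2011, Section 5) extend those bounds to groups.

The simplification comes from combining these ideas into the single deterministic bound (7). It replaces the restricted isometry lemmas of MPT, their comparison of nested projections, their chi-square bound over all possible leader sets, and their fourth moment estimates. Their eight-term decomposition disappears because the second thresholding is treated as a perturbation of bounded size.

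## 5. Proofs

Put $\xi=\tilde X^tW$ and $Z=\max_j|\xi|_j$.

### 5.1. The coherence inequality

**Lemma 1.** *Under (A2), for every $u\in\mathbb R^k$ and every $j$,*

$$|(\Gamma-I)u|_j\le\tau^*\sum_{i=1}^p|u|_i .$$

### 5.2. Behavior of the noise

**Lemma 2.** *Under (A2), (A2′) and (A4), if $\lambda\ge12\sigma\sqrt{(1+\nu)L}$, then*

$$p\,E\big[Z^2\,\mathbb I\{Z>\lambda/4\}\big]\le24\sigma^2e^{-\lambda^2/(960\sigma^2)} .$$

### 5.3. Proof of Theorem 2

Fix any value of $W$. Define

$$e_j=\sqrt{av_n}\;|\hat\beta^*-\beta|_j,\qquad\delta=\lambda/2+Z .$$

We have $R-\alpha=(\Gamma-I)\alpha+\xi$, and $\tau^*S\le\lambda/2$ by (4). Lemma 1 thus gives

$$\big|\,\rho_j-|\alpha|_j\,\big|\le\tau^*S+Z\le\delta\qquad\text{for all }j. \tag{6}$$

We claim that

$$e_j\le\frac{3\lambda/2+2Z}{1-\nu}\qquad\text{for all }j. \tag{7}$$

#### 5.3.1. Study of the discarded groups

Let $j\notin\mathcal B$. The estimate vanishes on $\mathcal G_j$, so $e_j\le|\alpha|_j$ by (A1).

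We check that $\rho_j\le\lambda+Z$. This is clear if $\rho_j<\lambda$. Otherwise $j$ is a rejected candidate, so $\mathcal B\cup\{j\}$ has more than $N^*$ elements $i$, all with $\rho_i\ge\rho_j$. Since $\sum_i|\alpha|_i\le S$, one of them satisfies $|\alpha|_i\le S/N^*\le\lambda/2$. For this $i$, (6) gives

$$\rho_j\le\rho_i\le\lambda/2+\delta=\lambda+Z .$$

By (6) again, $e_j\le|\alpha|_j\le\rho_j+\delta\le3\lambda/2+2Z$, which implies (7).

#### 5.3.2. Study of the leaders

Let $h_\ell=\sqrt{n_\ell}\,(\hat\beta_\ell-\beta_\ell)$ and $m=\max_{j\in\mathcal B}|h|_j$. Outside $\mathcal G_{\mathcal B}$ we have $h=-\alpha$. On $\mathcal G_{\mathcal B}$, the normal equations read $\Gamma h=\xi$, that is, $h=\xi-(\Gamma-I)h$. Since $\tau^*\,\#\mathcal B\le\nu$, Lemma 1 gives

$$m\le Z+\tau^*\big(m\,\#\mathcal B+S\big)\le\delta+\nu m .$$

Hence $m\le\delta/(1-\nu)$.

If the second thresholding alters some coordinate $\ell\in\mathcal G_j$, then

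$$|\hat\beta^*-\hat\beta|_j\le|\hat\beta|_j<\lambda_n(2)/\sqrt{n_\ell}\le\lambda/\sqrt{av_n}.$$

If it alters none, the left side is zero. So for every leader $j$, (A1) yields

$$e_j\le\lambda+|h|_j\le\lambda+\frac{\lambda/2+Z}{1-\nu},$$

which implies (7).

#### 5.3.3. End of the proof

Put $K=8/(1-\nu)$. If $Z>\lambda/4$, then (7) gives $e_j\le KZ$ for all $j$.

If $Z\le\lambda/4$, then (7) gives $e_j\le K\lambda/4$. In this case we also have $e_j\le K|\alpha|_j$. Indeed, a discarded group has $e_j\le|\alpha|_j$, and a leader has $|\alpha|_j\ge\lambda-\delta\ge\lambda/4$ by (6).

Thus, for every value of the noise,

$$av_n\|\hat\beta^*-\beta\|_2^2=\sum_je_j^2\le K^2\Big[\sum_j\big(|\alpha|_j\wedge\lambda\big)^2+pZ^2\,\mathbb I\{Z>\lambda/4\}\Big].$$

Taking expectations and applying Lemma 2 proves (5). ∎

### 5.4. Proof of Theorem 1

Take $S=Mv_n^{1/2}$ and $\lambda=\lambda_n(1)$. By (A3), $\sum_j|\alpha|_j^q\le S^q$, and since $q\le1$ this gives $\sum_j|\alpha|_j\le S$. Moreover $\kappa\ge2(3-\nu)/(1-\nu)\ge6$, so $c_1>c_2\ge5\sqrt6>12$. Hence (4) holds and Theorem 2 applies.

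Put $\varepsilon=\sqrt{L/v_n}\vee\tau^*$ and $Q=D^2v_n\varepsilon^{2-q}$. It suffices to bound each of the two terms in the bracket of (5) by $Q$.

From $r^*\le(\tau^*)^2$ we get $\lambda\le Dv_n^{1/2}\varepsilon$. As $M\le D$,

$$\sum_j\big(|\alpha|_j\wedge\lambda\big)^2\le\lambda^{2-q}\sum_j|\alpha|_j^q\le S^q\lambda^{2-q}\le Q .$$

Now consider the second term. If $v_n\ge1$, then $Q\ge D^2v_n^{q/2}L^{1-q/2}\ge D^2\ge24\sigma^2$, which is enough.

Suppose instead that (2) holds. The definitions of the constants give

$$c_b(\lambda^*)^2\le\frac{(c_2\lambda^*)^2}{1152}\le\frac{\lambda^2}{960},\qquad c_a\ge24M^{-q},\qquad\sigma\le\lambda^*\le\lambda .$$

Using (2) and $p\ge1$, we conclude that

$$24\sigma^2e^{-\lambda^2/(960\sigma^2)}\le24\sigma^2c_a^{-1}v_n^{q/2}(\lambda^*)^{-q}\le S^q(\lambda^*)^{2-q}\le S^q\lambda^{2-q}\le Q. \qquad ∎$$

## 6. Appendix

### 6.1. Proof of Lemma 1

Consider the block of $\Gamma-I$ with rows in $\mathcal G_j$ and columns in $\mathcal G_i$. Write it as $H'+H''$, where $H'$ keeps the entries whose row and column have the same rank.

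The matrix $H'$ is rectangular diagonal, with entries bounded by $\gamma_{BG}$ in absolute value. (They vanish when $i=j$, by (A2).) The matrix $H''$ has at most $(t^*)^2$ entries, each bounded by $\gamma_{BT}$, so its Frobenius norm is at most $t^*\gamma_{BT}$.

The block therefore has operator norm at most $\gamma_{BG}+t^*\gamma_{BT}=\tau^*$. Summing over $i$ proves the lemma. ∎

### 6.2. Proof of Lemma 2

Put $s^2=(1+\nu)\sigma^2$ and $\theta=2/(5s^2)$. Applied to vectors supported in $\mathcal G_j$, Lemma 1 and (A2′) show that the $j$th diagonal block of $\Gamma$ has norm at most $1+\nu$. So the restriction $\xi_{\mathcal G_j}$ is a centered Gaussian vector with covariance at most $s^2I$, and

$$Ee^{\theta|\xi|_j^2}\le(1-2\theta s^2)^{-t_j/2}=5^{t_j/2}\le e^L. \tag{8}$$

Let $U=Z^2/s^2$ and $x=\lambda^2/(16s^2)\ge9L$. Summing (8) over $j$ gives

$$p\,Ee^{2U/5}\le p^2e^L\le e^{3L}\le e^{x/3}.$$

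On the event $\{Z>\lambda/4\}=\{U>x\}$, we have $U\le12e^{U/30}\le12e^{2U/5-11x/30}$. Therefore

$$p\,E\big[Z^2\,\mathbb I\{Z>\lambda/4\}\big]\le12s^2e^{x/3-11x/30}=12s^2e^{-x/30}.$$

The lemma follows from $s^2\le2\sigma^2$. ∎

*Remark.* Only (8) uses the law of $W$, and it remains true if $Ee^{\langle w,W\rangle}\le e^{\sigma^2\|w\|_2^2/2}$ for all $w\in\mathbb R^n$. To see this, introduce an independent standard Gaussian vector $g\in\mathbb R^{t_j}$, as in Hsu et al. (2012). Then

$$Ee^{\theta|\xi|_j^2}=Ee^{\sqrt{2\theta}\,\langle g,\xi_{\mathcal G_j}\rangle}\le Ee^{\theta s^2\|g\|_2^2}=5^{t_j/2}.$$

### 6.3. The variance cannot be omitted from condition (2)

This example is not used in the proofs. Fix admissible $\nu,q,M,c_1,c_2$, and take $\sigma^2>c_1^2/(2c_b)$. Let

$$p=1,\qquad k=t^*=n,\qquad X=\sqrt{v_n}\,I_n,\qquad n_\ell=v_n,\qquad\beta=0 .$$

All the assumptions of Section 2 hold, with $\tau^*=r^*=0$. The threshold is $\lambda=\lambda_n(1)=c_1\lambda^*$, where $(\lambda^*)^2=(1+\nu)\sigma^2n$. Define $v_n$ by

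$$v_n^{q/2}=c_a(\lambda^*)^qe^{-c_b(\lambda^*)^2},$$

so that the condition printed in MPT holds with equality.

Here $\hat\beta^*=v_n^{-1/2}\,W\,\mathbb I\{\|W\|_2\ge\lambda\}$, so the risk is at least $v_n^{-1}\lambda^2P(W_1\ge\lambda)$. The usual Gaussian tail estimate gives

$$\frac{E\|\hat\beta^*-\beta\|_2^2}{(n/v_n)^{1-q/2}}\ \ge\ v_n^{-q/2}\,n^{q/2-1}\lambda^2\,P(W_1\ge\lambda)=\exp\Big\{(1+\nu)\Big(c_b\sigma^2-\frac{c_1^2}2\Big)n+O(\log n)\Big\}.$$

The right side tends to infinity. Thus (3) fails for every $C$ independent of $n$, even one depending on $\sigma$.
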